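# A Short Convergence Proof for a Parallel Inertial Splitting Algorithm in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass and Adamu introduced an anchored inertial Tseng method for finitely many inclusions $0\in(A^j+B^j)x$ and fixed point equations $T^jx=x$ in a reflexive Banach space. Here $A^j$ is monotone and Lipschitz, $B^j$ is maximal monotone, $T^j$ is Bregman strongly nonexpansive, and a common solution exists. We give a short proof of their strong convergence theorem, under their standing assumptions on the Bregman function and the parameters. An exact identity for Bregman distances reduces the theorem to the minimizing property of the projection. The proof needs no preliminary bound on the iterates, no variational characterization of the projection, and no subsequence lemma for nonmonotone real sequences. It also covers Bregman relatively nonexpansive mappings and arbitrary inertial parameters in $[0,\theta]$ with $\theta<1$.

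**MSC:** 47H05, 47H09, 47J25

**Keywords:** Monotone inclusion; Bregman distance; Halpern iteration; Tseng's method

## 1. Introduction

Let $\mathcal E$ be a real reflexive Banach space, let $A:\mathcal E\to\mathcal E^*$ be monotone, and let $B:\mathcal E\to2^{\mathcal E^*}$ be maximal monotone. Splitting methods solve the inclusion
$$0\in(A+B)x \tag{1.1}$$
by evaluating $A$ and the resolvent of $B$ separately. In Hilbert space, the forward-backward method (see Lions and Mercier [8]) converges weakly for suitable steps when $A$ is cocoercive and a solution exists. Tseng [20] showed that Lipschitz continuity suffices if a second forward step is added. His method was carried to 2-uniformly convex, uniformly smooth spaces by Shehu [16], and to Bregman distances on reflexive spaces by Sunthrayuth, Pholasa and Cholamjiak [19].

Abass and Adamu [1] treat $N$ inclusions (1.1) and $N$ fixed point problems at once. They combine parallel Tseng steps with an inertial term and a Halpern anchor $x^0$ [7]. Their main result [1, Theorem 3.8] states that, under the assumptions recalled in Section 3, the iterates converge in norm to the Bregman projection of $x^0$ onto the common solution set $\Delta$.

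Their proof, the only one we know, follows the usual three stages for anchored methods. The iterates are first shown to be bounded. The anchoring step is then linearized, and the linear term is controlled by the variational characterization of the projection. Finally, a lemma on nonmonotone real sequences, such as that of Maingé [10] or of Saejung and Yotkaew [15], supplies indices along which the residuals vanish. The closest general results, due to Aoyama, Kimura and Kohsaka [2] and to Suantai, Cho and Cholamjiak [18], follow this pattern for iterations without inertia. The recent Euclidean proof of Barros *et al.* [3, Lemma 3.1 and Theorem 3.3] also uses boundedness and a subsequence lemma.

**Remark 1.1.** In [1], inertia produces the further term $\frac{\theta^k}{\alpha^k}\big(D_g(a,x^{k-1})-D_g(a,x^k)\big)$, which is discarded without an estimate. The natural estimate needs $\nabla g$ to be Lipschitz on bounded sets, and this is not assumed. The term does not arise in our proof.

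We keep the anchoring step exact. With $f=D_g(\cdot,x^0)$, $a\in\Delta$ and a residual $R^k\ge0$, this gives, for large $k$,
$$D_g(a,x^{k+1})\le(1-\alpha^k)D_g(a,z^k)+\alpha^k\Big[f(a)-f(x^{k+1})-\frac{cR^k}{\alpha^k}\Big].$$
If $a$ minimizes $f$ on $\Delta$, the bracket has nonpositive upper limit, since otherwise a weak cluster point would lie in $\Delta$ and have a smaller value of $f$. This has the following advantages.

(i) The three stages above become one compactness argument. The only bound it needs comes from the bracket itself.

(ii) One identity handles the inertial, parallel and anchoring steps. It replaces the auxiliary function $V$ and the gauge of uniform convexity of $g^*$ used in [1].

(iii) Inertia creates no error term, so the adaptive rule for $\theta^k$ and the condition $k^2\alpha^k\to\infty$ can be dropped.

(iv) Neither the convexity of $\Delta$ nor the sum theorem for maximal monotone operators is used.

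Several ingredients are known. Identity (2.4) is the bias-variance decomposition for Bregman distances; see Pfau [12, Theorem 2.3] and the references there. Lemma 2.2 is standard, and its proof is a form of Minty's argument [11]. Lemma 3.4 combines the step size argument of Liu and Yang [9] with the Bregman form of Tseng's estimate [1, 19]. Comparing values of an outer objective is customary in hierarchical minimization [6, 17]. We recall the device of dividing the residual by $\alpha^k$ from Hilbert space work on Halpern-type methods, such as [21]. The last step of our proof is a two-term version of Xu's recursion [22]. All of these are proved below in the form needed. Our contribution is the way they are combined.

## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Throughout, $\mathcal E$ is reflexive and $g:\mathcal E\to\mathbb R$ is a Legendre function that is bounded and uniformly Fréchet differentiable on bounded sets. It is also strongly convex with constant $\sigma>0$, so that its Bregman distance satisfies
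$$D_g(u,v):=g(u)-g(v)-\langle\nabla g(v),u-v\rangle\ge\frac\sigma2\|u-v\|^2. \tag{2.1}$$

We use two standard facts about such a function. The first is what makes the algorithm well defined.

**(F1)** [4, 5] The map $\nabla g:\mathcal E\to\mathcal E^*$ is bijective, with inverse $\nabla g^*$. If $B$ is maximal monotone and $\lambda>0$, then for each $\xi\in\mathcal E^*$ exactly one $w$ satisfies $\xi\in\nabla g(w)+\lambda Bw$. This point is denoted by $J^B_\lambda\nabla g^*(\xi)$.

**(F2)** [14] The map $\nabla g$ is norm-to-norm uniformly continuous on bounded sets.

Expanding the definition of $D_g$ gives the three point identity
$$D_g(a,v)=D_g(a,m)+D_g(m,v)+\langle\nabla g(m)-\nabla g(v),a-m\rangle. \tag{2.2}$$
For $a=v$ it yields
$$\langle\nabla g(m)-\nabla g(v),m-v\rangle=D_g(m,v)+D_g(v,m)\ge\sigma\|m-v\|^2. \tag{2.3}$$
Call $m$ the *dual mean* of $v_1,\dots,v_n$, with weights $t_i\ge0$ summing to $1$, if $\nabla g(m)=\sum_it_i\nabla g(v_i)$. When (2.2) is averaged over $v=v_i$, the last terms cancel, leaving
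$$D_g(a,m)=\sum_it_i\big[D_g(a,v_i)-D_g(m,v_i)\big]\qquad(a\in\mathcal E). \tag{2.4}$$

**Definition 2.1.** Let $T:\mathcal E\to\mathcal E$ have fixed point set $F(T)$. Following Reich [13], let $\hat F(T)$ be the set of $p\in\mathcal E$ for which some sequence satisfies $v_n\rightharpoonup p$ and $v_n-Tv_n\to0$. The mapping $T$ is *Bregman relatively nonexpansive* if $\hat F(T)=F(T)\ne\emptyset$ and
$$D_g(p,Tv)\le D_g(p,v)\qquad(p\in\hat F(T),\ v\in\mathcal E). \tag{2.5}$$
It is *Bregman strongly nonexpansive* if $\hat F(T)\neq\emptyset$, (2.5) holds, and $D_g(Tv_n,v_n)\to0$ whenever $\{v_n\}$ is bounded, $p\in\hat F(T)$ and $D_g(p,v_n)-D_g(p,Tv_n)\to0$.

Always $F(T)\subset\hat F(T)$, and taking $v=p$ in (2.5) gives the reverse inclusion. Hence every Bregman strongly nonexpansive mapping is Bregman relatively nonexpansive.

**Lemma 2.2.** *Let $A:\mathcal E\to\mathcal E^*$ be monotone and $L$-Lipschitz, and let $B$ be maximal monotone. If $w_n\rightharpoonup p$, $\xi_n\in(A+B)w_n$ and $\xi_n\to0$, then $0\in(A+B)p$.*

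*Proof.* Choose $\lambda>0$ with $\lambda L<\sigma$. By (F1), some $q$ satisfies $\nabla g(p)-\lambda Ap\in\nabla g(q)+\lambda Bq$, that is,
$$h:=\lambda^{-1}\big(\nabla g(p)-\nabla g(q)\big)+Aq-Ap\in(A+B)q.$$
Monotonicity gives $\langle h-\xi_n,q-w_n\rangle\ge0$. Passing to the limit and using (2.3), we get
$$0\le\lambda\langle h,q-p\rangle\le(\lambda L-\sigma)\|q-p\|^2.$$
Thus $q=p$ and $h=0$. ∎

## 3. Main Result

We keep the labels of [1] for the hypotheses. The index $j$ runs over $1,\dots,N$ unless stated otherwise.

**Assumption 3.1.**

- **(B1)** $\mathcal E$ is a real reflexive Banach space, and each $A^j:\mathcal E\to\mathcal E^*$ is monotone and Lipschitz.
- **(B2)** Each $B^j:\mathcal E\to2^{\mathcal E^*}$ is maximal monotone. Each $T^j:\mathcal E\to\mathcal E$ is Bregman strongly nonexpansive or, more generally, Bregman relatively nonexpansive.
- **(B3)** The function $g$ is as in Section 2.
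- **(B4)** $\Delta:=\bigcap_{j=1}^N\big(F(T^j)\cap(A^j+B^j)^{-1}(0)\big)\ne\emptyset$.

**Assumption 3.2.**

- **(D1)** $\alpha^k\in(0,1)$, $\alpha^k\to0$ and $\sum_k\alpha^k=\infty$.
- **(D3)** The weights $\beta^{k,0},\dots,\beta^{k,N}\in(0,1)$ sum to $1$, and $\liminf_k\beta^{k,0}\beta^{k,j}>0$ for each $j$.
- **(D4)** $\eta^k\ge0$ and $\sum_k\eta^k<\infty$.

**Algorithm 1** (cf. [1, Algorithm 2]). Fix $x^0,x^1\in\mathcal E$, $\lambda^1>0$, $\mu\in(0,\sigma)$ and $\theta\in(0,1)$. For every $k\ge1$, pick any $\theta^k\in[0,\theta]$ and set
$$
\begin{aligned}
z^k&=\nabla g^*\big((1-\theta^k)\nabla g(x^k)+\theta^k\nabla g(x^{k-1})\big),\\
w^{k,j}&=J^{B^j}_{\lambda^k}\nabla g^*\big(\nabla g(z^k)-\lambda^kA^jz^k\big),\\
y^{k,j}&=\nabla g^*\big(\nabla g(w^{k,j})-\lambda^k(A^jw^{k,j}-A^jz^k)\big),\\
u^k&=\nabla g^*\Big(\beta^{k,0}\nabla g(z^k)+\sum_j\beta^{k,j}\nabla g(T^jy^{k,j})\Big),\\
x^{k+1}&=\nabla g^*\big(\alpha^k\nabla g(x^0)+(1-\alpha^k)\nabla g(u^k)\big),\\
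\lambda^{k+1}&=\min\Big\{\lambda^k+\eta^k,\ \min_j\frac{\mu\|z^k-w^{k,j}\|}{\|A^jz^k-A^jw^{k,j}\|}\Big\}.
\end{aligned}
$$
A quotient with zero denominator is read as $+\infty$.

**Remark 3.3.** The paper [1] also requires $\theta<\sigma$, $\theta^k\|x^k-x^{k-1}\|\le k^{-2}$, and a condition (D2), namely $k^2\alpha^k\to\infty$. We need none of these, so Theorem 3.6 below contains [1, Theorem 3.8]. Reflexivity and (D4) are standing assumptions in [1]; they are used in the proof there, although the theorem does not repeat them. Example 4.1 shows that (D4) cannot be omitted. The constant $\sigma$ is also called $\rho$ in [1].

The definitions of $w^{k,j}$ and $y^{k,j}$ give
$$\xi^{k,j}:=\frac{\nabla g(z^k)-\nabla g(y^{k,j})}{\lambda^k}\in(A^j+B^j)w^{k,j}. \tag{3.1}$$

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2, $\{\lambda^k\}$ has a positive limit. Moreover, there is $\delta\in(0,\sigma/2)$ such that, for all large $k$, all $j$ and all $a\in\Delta$,*
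$$D_g(a,y^{k,j})\le D_g(a,z^k)-\delta\big(\|z^k-w^{k,j}\|^2+\|w^{k,j}-y^{k,j}\|^2\big). \tag{3.2}$$

*Proof.* Let $L>0$ be a common Lipschitz constant of the $A^j$. By induction, $\lambda^k\ge\min\{\lambda^1,\mu/L\}$. The sequence $\lambda^k+\sum_{i\ge k}\eta^i$ is nonincreasing, so $\{\lambda^k\}$ has a positive limit.

Fix $\kappa\in(\mu,\sigma)$ and write $z,w,y$ for $z^k,w^{k,j},y^{k,j}$. For large $k$,
$$\|\nabla g(w)-\nabla g(y)\|=\lambda^k\|A^jw-A^jz\|\le\frac{\mu\lambda^k}{\lambda^{k+1}}\|z-w\|\le\kappa\|z-w\|.$$
By (3.1) and monotonicity, $\langle\xi^{k,j},w-a\rangle\ge0$. Subtracting the cases $v=z$ and $v=y$ of (2.2) with $m=w$, and then using (2.3) and (2.1), we obtain
$$
\begin{aligned}
D_g(a,z)-D_g(a,y)&=D_g(w,z)-D_g(w,y)+\lambda^k\langle\xi^{k,j},w-a\rangle\\
&\ge D_g(w,z)+D_g(y,w)-\langle\nabla g(w)-\nabla g(y),w-y\rangle\\
&\ge\frac\sigma2\big(\|z-w\|^2+\|w-y\|^2\big)-\kappa\|z-w\|\,\|w-y\|.
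\end{aligned}
$$
This gives (3.2) with $\delta=(\sigma-\kappa)/2$. ∎

Put $f:=D_g(\cdot,x^0)$ and
$$R^k:=\|x^{k+1}-z^k\|^2+\sum_j\big(\|z^k-w^{k,j}\|^2+\|w^{k,j}-y^{k,j}\|^2+\|x^{k+1}-T^jy^{k,j}\|^2\big).$$

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, there is $c>0$ such that, for all large $k$ and all $a\in\Delta$,*
$$D_g(a,x^{k+1})\le(1-\alpha^k)D_g(a,z^k)+\alpha^k\big[f(a)-f(x^{k+1})\big]-cR^k. \tag{3.3}$$

*Proof.* Put $t_j=(1-\alpha^k)\beta^{k,j}$ for $0\le j\le N$. By (D1) and (D3), these numbers exceed a fixed $\tau>0$ for large $k$. The point $x^{k+1}$ is the dual mean of $x^0$, $z^k$ and the $T^jy^{k,j}$, with weights $\alpha^k$, $t_0$ and the $t_j$. So (2.4) reads
$$
\begin{aligned}
D_g(a,x^{k+1})={}&\alpha^k\big[f(a)-f(x^{k+1})\big]+t_0\big[D_g(a,z^k)-D_g(x^{k+1},z^k)\big]\\
&+\sum_{j=1}^Nt_j\big[D_g(a,T^jy^{k,j})-D_g(x^{k+1},T^jy^{k,j})\big].
\end{aligned}
$$
Bound $D_g(a,T^jy^{k,j})$ by (2.5) and (3.2), and apply (2.1) to $D_g(x^{k+1},z^k)$ and $D_g(x^{k+1},T^jy^{k,j})$. The result is (3.3) with $c=\tau\delta$. ∎

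**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, the sequence $\{x^k\}$ of Algorithm 1 converges in norm to $\mathrm{Proj}^g_\Delta(x^0)$, the unique minimizer of $D_g(\cdot,x^0)$ on $\Delta$.*

*Proof.* The set $\Delta$ is weakly sequentially closed, by Lemma 2.2 with $\xi_n=0$ and because $\hat F(T^j)=F(T^j)$. The function $f$ is convex and continuous, hence weakly lower semicontinuous, and it is coercive by (2.1). So $f$ has a minimizer on $\Delta$. Let $a$ be any minimizer. We show that $x^k\to a$, which also proves uniqueness.

Fix $\varepsilon>0$. We claim that
$$f(x^{k+1})+\frac{cR^k}{\alpha^k}\ge f(a)-\varepsilon\qquad\text{for all large }k. \tag{3.4}$$
Suppose that the inequality fails along a subsequence, and take all limits along it. Both terms on the left are nonnegative, so both are bounded. Hence $\{x^{k+1}\}$ is bounded and $R^k\to0$. After a further extraction, $x^{k+1}\rightharpoonup p$ with $f(p)\le f(a)-\varepsilon$.

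Since $R^k\to0$, the distances from $x^{k+1}$ to $z^k$, $w^{k,j}$, $y^{k,j}$ and $T^jy^{k,j}$ all tend to $0$. In particular, $y^{k,j}\rightharpoonup p$ and $y^{k,j}-T^jy^{k,j}\to0$, so $p\in\hat F(T^j)=F(T^j)$. Also $w^{k,j}\rightharpoonup p$, and $\xi^{k,j}\to0$ by (F2) and $\lim\lambda^k>0$. Thus (3.1) and Lemma 2.2 give $0\in(A^j+B^j)p$. So $p\in\Delta$ and $f(p)<f(a)$, a contradiction. This proves (3.4).

Now put $e^k=D_g(a,x^k)-\varepsilon$ and
$$M^k=\max\{0,\ e^k,\ (1-\theta)e^k+\theta e^{k-1}\}.$$
For large $k$, we use (3.3) and (3.4), then (2.4) for the dual mean $z^k$, and then $0\le\theta^k\le\theta$, to get
$$e^{k+1}\le(1-\alpha^k)\big(D_g(a,z^k)-\varepsilon\big)\le(1-\alpha^k)\big((1-\theta^k)e^k+\theta^ke^{k-1}\big)\le(1-\alpha^k)M^k.$$
Together with $e^k\le M^k$ and $M^k\ge0$, this bounds each of the three entries of $M^{k+1}$:
$$M^{k+1}\le\big(1-(1-\theta)\alpha^k\big)M^k.$$
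Since $\sum_k\alpha^k=\infty$, we get $M^k\to0$, and so $\limsup_kD_g(a,x^k)\le\varepsilon$. As $\varepsilon$ was arbitrary, (2.1) gives $x^k\to a$. ∎

Two cases of Theorem 3.6 lie outside the hypotheses of [1].

(i) One may take $\theta^k\equiv\theta$, with no reference to $\|x^k-x^{k-1}\|$.

(ii) In Hilbert space with $g=\frac12\|\cdot\|^2$, the $T^j$ may be any quasi-nonexpansive mappings with $I-T^j$ demiclosed at $0$. This includes reflections in closed subspaces.

## 4. Numerical Illustrations

Two examples, both computable by hand, explain our reading of the hypotheses of [1]. In both, $\mathcal E=\mathbb R$, $g(x)=x^2/2$, $N=1$, $B=0$, $\theta^k=0$, $\alpha^k=1/(k+1)$ and $x^0=x^1=2$.

**Example 4.1** (Condition (D4) cannot be omitted). Let $T=I$ and $Ax=\max\{-1,\min\{x,1\}\}$, so that $\Delta=\{0\}$. Take $\lambda^1=4$, $\mu=3/4$ and $\eta^k\equiv5/2$. Let $\beta^{k,1}=(k+1)/(4k)$ for odd $k$ and $\beta^{k,1}=2/3$ for even $k$. Conditions (B1)–(B4) and (D1)–(D3) hold, but the iterates are periodic:

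| $k$ | $x^k$ | $\lambda^k$ | $w^{k,1}$ | $y^{k,1}$ | $u^k$ | $x^{k+1}$ | $\lambda^{k+1}$ |
|---|---|---|---|---|---|---|---|
| odd | $2$ | $4$ | $-2$ | $6$ | $3+1/k$ | $3$ | $3/2$ |
| even | $3$ | $3/2$ | $3/2$ | $3/2$ | $2$ | $2$ | $4$ |

**Example 4.2** (The meaning of $\hat F$). The wording of [1, Section 2] restricts asymptotic fixed points to $F(T)$, whereas the proof there uses the standard notion of Definition 2.1. The theorem would fail under the restricted reading. Let $A=0$, and let $Tx=(x+1)/2$ for $x>1$ and $Tx=0$ otherwise. Then $\Delta=F(T)=\{0\}$ and $|Tx|^2+|x-Tx|^2\le|x|^2$. So $T$ meets both requirements of strong nonexpansiveness at its fixed point. However, $1\in\hat F(T)$, and every iterate stays in the convex, $T$-invariant set $(1,\infty)$.

## 5. Conclusion

Under Assumptions 3.1 and 3.2, strong convergence of the Abass–Adamu method follows from Tseng's estimate, the identity (2.4) and one weak compactness argument. Because the anchoring step is not linearized, the term $f(x^{k+1})$ remains in the estimate, where it both supplies compactness and identifies the limit. The argument uses the fact that the inertial step of [1] is a convex combination in $\mathcal E^*$. We make no claim about extrapolation with the opposite sign.
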